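# Outcome Rewards Provably Teach Transformers to Re-Check Their Answers, and to Overthink

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained by Reinforcement Learning (RL) on final-answer correctness learn to re-derive their answers, and their Chain-of-Thought keeps growing. Existing theory points the other way. On a graph traversal task, Ran-Milo et al. (2026) showed that policy gradient selects the most efficient reasoning algorithm, and that simple examples suffice for generalization to hard ones. In that analysis the environment ends the rollout. We let the Transformer decide when to answer, and prove that both conclusions reverse.

Even when initialized arbitrarily close to the efficient solution, the Transformer learns to withhold an answer until it has derived it $\Theta(\log t)$ times, where $t$ is the training time. On chains of length $n$, its error falls as $t^{-1+o(1)}$, while the error of one derivation falls only as $t^{-1/(2n)+o(1)}$. Unbounded re-checking also emerges for general tasks and a broad class of models, whenever the correct answer remains the most likely one.

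We then determine which data overcomes this bias. Learning takes polynomial time if and only if the difficulty levels above $\log n$ have bounded multiplicative gaps, and a gap $G$ costs time $n^{\Theta(G)}$ for $G$ up to a power of $n$. Training on simple examples alone leaves hard ones at chance level for time $\exp(n^{\Omega(1)})$.

## 1 Introduction

Outcome-based RL does more than elicit a Chain-of-Thought (CoT). As training proceeds, responses lengthen, and models begin to say "wait" and solve the problem again (DeepSeek-AI, 2025). They do so even on trivial questions (Chen et al., 2024). The reward asks for none of this, and a model that simply reasoned accurately once would earn just as much. Which of these behaviors is learned is therefore a question about the *implicit bias* of policy gradient.

Ran-Milo et al. (2026) posed this question for a single-layer Transformer that must find the end of a chain in a directed graph. They found a bias toward efficiency: given simple examples, the Transformer learns to walk the chain once, and it generalizes to longer walks. They also reported an observation that their theory does not cover. Their language models, when trained only on very simple examples, failed on hard ones. They asked for the minimal training distribution that suffices for generalization.

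Their rollouts end as soon as a candidate answer is reached. We keep their task, architecture and training regime, and add one option: on reaching a candidate, the Transformer may submit it or start over. It receives no feedback on whether the candidate is correct. We obtain three results.

1. **Re-checking emerges for general solvers.** The number of derivations diverges exactly when the error of one derivation is not integrable over training time. Under a mild growth condition, policy gradient cannot make that error integrable (Theorem 1).
2. **Repetition takes the place of accuracy.** For the Transformer, we identify the limiting algorithm and its rates. On a logarithmic scale, repetition accounts for a fraction $1-1/(2n)$ of the reduction in error (Theorem 2).
3. **The right data is a ladder of difficulties.** Repetition solves easy examples before the individual steps become accurate, and this removes their gradient. Matching bounds express the learning time through the largest multiplicative gap between difficulty levels (Theorems 3 and 4). In particular, $\Theta(\log n)$ levels are necessary and sufficient for learning the whole task in polynomial time.

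To our knowledge, this is the first proof that outcome-only training dynamics lead a Transformer to verify its own answers.

### 1.1 Paper Organization

Sections 2 and 3 define the model and the task, and Section 4 describes two competing solutions. Section 5 states the results. Sections 6 and 7 discuss limitations and conclude. Related work is in Appendix A, and full proofs are in Appendices B–E.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and $\sigma(z)=1/(1+e^{-z})$. The letters $c,C$ denote positive constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

### 2.2 Attempts and Halting

There are finitely many prompts $s$, each with a correct answer $y^*(s)$ in a finite set $\mathcal Y$, where $|\mathcal Y|\ge2$. A *solver* with parameters $\phi$ makes independent *attempts*. An attempt ends in answer $y$ with probability $\pi_\phi(y\mid s)>0$, which is continuously differentiable in $\phi$. The error of one attempt is $q_s=1-\pi_\phi(y^*(s)\mid s)$.

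When an answer is derived for the $j$-th time, it is submitted with probability
$$h_j=\sigma(\eta j-b).\tag{1}$$
Otherwise a new attempt begins. We call $b$ the *patience*, and $\eta$ is the weight given to agreement with earlier attempts. Section 3.2 shows that (1) is what a linear attention layer computes.

### 2.3 Reinforcement Learning

The reward $R_s$ is the probability of submitting $y^*(s)$. At $\eta=0$ we have $R_s=1-q_s$ for every $b$, so starting over is useless until the model learns to compare its attempts.

Policy gradient flow is
$$(\dot\eta,\dot b)=\kappa\sum_s w_s(t)\nabla_{(\eta,b)}R_s,\qquad \dot\phi=\sum_s w_s(t)\nabla_\phi R_s,\tag{2}$$
where $\kappa>0$ and the weights $w_s$ are positive and continuous. Constant weights give ordinary policy gradient. Weights proportional to $(R_s(1-R_s))^{-1/2}$ give the large-group limit of the advantage normalization in GRPO (Shao et al., 2024). Throughout, $\eta(0)=\eta_0\ge0$, and $b(0)=b_0$ is an arbitrary real number.

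## 3 The Task: Chain Identification With Self-Chosen Stopping

### 3.1 Data Distribution

The task is that of Ran-Milo et al. (2026). The vertices $1,\dots,2n$ are arranged uniformly at random into two directed chains of $n$ vertices each. A prompt consists of a token $\mathsf{bos}$, one token $(u,w)$ for each edge, and a starting vertex $v_{\rm start}$. The correct answer is the terminal vertex of the chain containing $v_{\rm start}$.

The *difficulty* $k\in\{1,\dots,n-1\}$ is the distance from $v_{\rm start}$ to that terminal. Training prompts have difficulty drawn from a distribution $Q$.

A step from one vertex to another is *forward* if it follows an edge, *backward* if it reverses one, and a *switch* if it changes chain. A *chain traversal* is an attempt that consists only of forward steps.

### 3.2 Transformer Architecture

The vocabulary contains the vertices, the edges, $\mathsf{bos}$, $\mathsf{wait}$, and a token $\mathsf{ans}_v$ for each vertex $v$. We use a single-layer linear Transformer with one-hot embeddings. After a sequence $s_{1:L}$, it samples the next token $o$ from the softmax of the logits
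$$\sum_{j\le L}A_{s_L,s_j}V_{s_j,o}.$$
The nonzero entries of the value matrix are
$$V_{(u,w),u}=V_{(u,w),w}=1,\qquad V_{v,\mathsf{ans}_v}=1,\qquad V_{\mathsf{bos},\mathsf{wait}}=1.$$

An output mask enforces the following format.

- A non-terminal vertex is followed by any other vertex.
- A terminal vertex $y$ is followed by $\mathsf{ans}_y$, which ends the rollout, or by $\mathsf{wait}$.
- The token $\mathsf{wait}$ is followed by $v_{\rm start}$.

The edge values and the first masking rule are those of Ran-Milo et al.

Vertex logits depend only on the current vertex and the edges, so attempts are independent. At the $j$-th visit to a terminal $y$, the two available logits are $jA_{y,y}$ and $A_{y,\mathsf{bos}}$. This is rule (1), with $\eta=A_{y,y}$ and $b=A_{y,\mathsf{bos}}$. The original model is the limit $b=-\infty$.

## 4 Solutions to the Task

Reward arbitrarily close to one can be reached in two ways.

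- **Accuracy.** Send the attention from each vertex to its outgoing edge to $+\infty$, and send $b$ to $-\infty$. The rollout becomes a single chain traversal.
- **Repetition.** Keep any solver that beats chance, fix $\eta=1$, and send $b$ to $+\infty$. The submitted answer is then the first to be derived about $b$ times, and it is correct with probability tending to one by the law of large numbers.

A long CoT is thus not required for high reward.

## 5 Dynamical Analysis

### 5.1 Technical Assumptions

Our results for the Transformer use the following assumptions, which follow Ran-Milo et al. (2026).

**Assumption 1 (Gradient flow).** $V$ is fixed, and all entries of $A$ follow gradient flow on the expected reward.

**Assumption 2 (Symmetric initialization).** $A(0)$ is invariant under relabeling of the vertices.

**Assumption 3 (Pretraining).** There are $\zeta,\upsilon>0$ such that at initialization, at every non-terminal vertex, $p_{\rm fwd}>p_{\rm bwd}+\zeta$ and $p_{\rm switch}>\upsilon$.

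The symmetry persists during training (Lemma 6). The policy is therefore described by $\eta$, $b$ and
$$\alpha=A_{u,(u,w)},\qquad\beta=A_{w,(u,w)},\qquad\gamma=A_{v,(u,w)}\quad(v\notin\{u,w\}).$$
At difficulty $k$, we write $R_k$ for the reward, $L_k=1-R_k$ for the error, and $q_k$ for the error of one attempt.

### 5.2 Re-Checking Emerges for General Solvers

Our first result concerns the general setting of Section 2.

**Theorem 1.** *Let $(\eta,b)$ follow (2) for $t\ge0$. Let $\phi(t)$ be any continuous path along which, for some $\delta_0>0$,*
$$\pi_{\phi(t)}(y\mid s)\le(1-\delta_0)\,\pi_{\phi(t)}(y^*(s)\mid s)\quad\text{for all }s\text{ and all }y\ne y^*(s).$$
*Put $I=\int_0^\infty\sum_sw_s(t)q_s(t)\,dt$.*

1. *If $I<\infty$, the expected number of attempts stays bounded.*
2. *If $I=\infty$, then $b\to\infty$ and $b/\eta\to\infty$. On every prompt, with probability tending to one, the submitted answer is correct and has been derived $(1+o(1))\,b/\eta$ times.*
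3. *Suppose $\phi$ also follows (2), the weights are bounded away from zero, and $\|\nabla_\phi\log\pi_\phi(y\mid s)\|\le C(1+\|\phi\|)$. Then $I=\infty$.*

The growth condition holds whenever attempts have bounded length and their token logits are linear or bilinear in $\phi$. The conclusion holds for every $\kappa>0$, however slowly the halting rule is trained.

*Proof sketch (full proof in Appendix B).* We embed the attempts in a Poisson process, which turns the rollout into a race between independent clocks. Each derivative of the reward becomes a sum, with positive weights, of differences of a sequence that does not depend on the solver. The monotonicity properties of these sequences show that patience never decreases, and that $cb^{-4}\le\eta\le\log(Cb)$ for large $b$. While $b$ is bounded, the halting rule advances at a rate comparable to the error of one attempt. The solver moves no faster than this, up to its growth factor, and it must travel to infinity to eliminate its error. ∎

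### 5.3 The Transformer Learns to Repeat Itself

For the Transformer we need no hypothesis on the trajectory, and we obtain rates.

**Theorem 2.** *Under Assumptions 1–3, fix $n\ge n_0(\zeta)$ and any $Q$ with $Q(1)<1$. As $t\to\infty$,*
$$b=\Big(1-\frac1{2n}+o(1)\Big)\log t,\qquad \log2\le\liminf\eta\le\limsup\eta\le2,$$
*and for every difficulty $k$,*
$$L_k=t^{-1+o(1)},\qquad q_k=t^{-1/(2n)+o(1)}.$$
*On every prompt, with probability tending to one, the rollout consists of $(1+o(1))\,b/\eta=\Theta(\log t)$ identical chain traversals separated by $\mathsf{wait}$, followed by the correct answer.*

The threshold $n_0$ does not depend on $\upsilon$, $\eta_0$ or $b_0$. The theorem therefore covers initializations that have no checking mechanism ($\eta_0=0$) and are arbitrarily close to the efficient solution. Policy gradient leaves all of them.

*Proof sketch (full proof in Appendix C).* The bounds behind Theorem 1 imply that the dominant failure is eventually a single wrong attempt that is submitted at once. Raising $\alpha$ and raising $b$ then reduce the log-error at the same rate. The parameter $b$ is spread over $2n$ entries of $A$, whereas $\alpha$ is spread over $2n(2n-1)$ entries. Hence $b$ moves $2n-1$ times faster. ∎

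### 5.4 With a Ladder of Difficulties Learning is Efficient

In this subsection and the next, Assumptions 1–3 hold, constants depend only on $(\zeta,\upsilon,\eta_0,b_0)$, and $n$ is sufficiently large in terms of these.

**Definition 1 (Difficulty gap).** Let $k_1<\dots<k_d$ be the support of $Q$, and let $Q_{\min}=\min_iQ(k_i)$. Put $\ell_0=\log n$ and $\ell_i=\max\{k_i,\log n\}$. The *gap* of $Q$ is $G(Q)=\max_{1\le i\le d}\ell_i/\ell_{i-1}$.

**Theorem 3.** *For every $Q$, every $k\le k_d$ and every $t>0$,*
$$L_k(t)\le\frac{n^{C\,G(Q)}}{Q_{\min}^3\,t}.$$

*Proof sketch (full proof in Appendix D.1).* Before the steps become accurate, repetition can amplify an advantage over chance by only a polynomial factor. On a solved level, one attempt must therefore have an inverse-polynomial advantage. On the next level its advantage is at least $n^{-CG(Q)}$, which gives a lower bound on the gradient. ∎

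### 5.5 With a Gap Learning is Intractable

**Theorem 4.** *There are constants $c,G_0>0$ with the following property. Let $K\ge\log n$ and $G\ge G_0$, and suppose that $Q$ has no mass in the open interval $(K,GK)$. Then*
$$R_k(t)\le\frac12+\frac1n\qquad\text{for all }k\ge GK\text{ and all }t\le\min\{n^{cG},\ \exp(n^c)\}.$$
*If $Q$ has no mass above $K$, the bound holds for all $t\le\exp(n^c)$.*

*Proof sketch (full proof in Appendix D.2).* Consider the stage at which one attempt at difficulty $K$ has advantage about $n^{-1/60}$. Before the easy examples can raise $\alpha$ appreciably, they raise $b$ to $n^{1/20}$. Repetition then solves them so reliably that their gradient is $\exp(-n^{\Omega(1)})$. The examples beyond the gap contribute only $n^{-\Omega(G)}$. ∎

**Corollary 1.** *Suppose $Q_{\min}\ge n^{-O(1)}$. The hardest training level reaches reward $3/4$ in polynomial time if and only if $G(Q)=O(1)$. For $G_0\le G(Q)\le n^{c/2}$, the time required is $n^{\Theta(G(Q))}$. To reach reward $3/4$ at difficulty $n-1$ in polynomial time, $\Theta(\log n)$ distinct levels are necessary and sufficient.*

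*Proof.* For the first two claims, use Theorem 3, and apply Theorem 4 at the largest gap. For the third, the uniform distribution on $n-1$ and the powers of two below it has gap at most $2$. Conversely, $o(\log n)$ levels leave an empty interval of unbounded ratio inside $[\log n,n-1]$. ∎

The positive result of Ran-Milo et al. concerns distributions supported on difficulties that are either $O(1)$ or $\Omega(n)$. By Theorem 4, *each* of these distributions now needs time $\exp(n^{\Omega(1)})$ to teach the hard examples. The cause is that the halting rule is learned, as the following comparison shows.

**Proposition 1.** *Suppose instead that $\eta$ and $b$ are frozen, and that $Q$ has constant mass on some constant difficulty. Then for any fixed $\varepsilon>0$, all difficulties have error at most $\varepsilon$ after time $O(n^3/\varepsilon)$.*

The proof is in Appendix D.3.

## 6 Limitations

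We analyze exact gradient flow, with no length penalty or context limit, and we report no experiments.

The value matrix and the restart format are fixed. What is learned is whether to restart, and how much weight to give to agreement. Attempts are independent, whereas those of a language model are correlated. Theorem 1 assumes that the correct answer stays the most likely one, and we prove this property only for the chain task.

The exponent $1/(2n)$ and Theorem 4 rely on the halting rule occupying fewer parameters than the traversal rule. This is a consequence of the one-hot architecture, and other parameterizations or adaptive optimizers may change the balance. We have not optimized the exponent in $\exp(n^c)$.

## 7 Conclusion

When a Transformer controls the end of its own reasoning, outcome-based RL leads it to check its work, and the amount of checking grows without bound. Checking also hides step errors from the reward, so the model stops learning from problems that it can solve by repetition.

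This offers one mechanism for growing responses, for redundant verification on trivial questions, and for the failure of easy data to teach hard problems. In our model there are two remedies: spacing the difficulties geometrically, or holding the halting rule fixed while the steps are learned.

## A Related Work

### A.1 Training Dynamics Under Outcome Rewards

The task, the edge encoding and the symmetry reduction come from Ran-Milo et al. (2026). Our results do not contradict theirs, which concern forced stopping, and our proofs do not use their estimates.

Yang et al. (2026) study how RL teaches a Transformer to search a tree by interacting with an environment. Wei and Kim (2026) prove that efficient backtracking is learned when there is a length penalty and a verifier ends the rollout. Our policy has no external signal that it has succeeded.

The pairing of a $1/t$ loss with logarithmically growing parameters is familiar from Soudry et al. (2018). Here the growing parameter sets the length of the CoT.

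### A.2 Self-Verification and Overthinking

Voting over sampled derivations is due to Wang et al. (2023), and stopping once they agree to Aggarwal et al. (2023). Both are hand-designed decoding procedures.

Zhao et al. (2026) split a policy into a sampler and a stop-or-resample decision, as we do. They study how gradients are shared between the two parts, and do not address convergence. They also observe that RL improves the decision more than the sampler, and that the sampler limits out-of-distribution accuracy. Both observations agree qualitatively with Theorems 2 and 4.

Zhai et al. (2026) show that no policy of finite expected length is optimal when steps succeed with a *fixed* probability. In our setting step accuracy is trainable, and short solutions approach the optimal reward. Overthinking therefore has to be derived from the dynamics.

### A.3 Effect of the Difficulty Distribution

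Huang et al. (2026) identified the ratio between consecutive difficulties as the quantity that separates steady progress from plateaus. They work with a group composition task in which the instance fixes the rollout length, and their convergence guarantees are polynomial. Definition 1 follows their idea. Our obstruction has a different cause: it is exponential in the ratio, and it disappears when halting is frozen.

## B Proof of Theorem 1

In this appendix, constants in the lemmas depend only on $\eta_0$, $b_0$ and $|\mathcal Y|$. We write $\hat b=\max\{b,2\}$.

### B.1 The Rollout as a Race

Fix a prompt and $\eta\ge0$. Write $p=\pi(y^*)$ and $q=1-p$. For each wrong answer $y$ put $\varrho_y=\pi(y)/p$, and assume $\varrho_y<1$. Sums and products over $y$ range over the wrong answers. Define
$$x=e^{-\eta},\qquad z_j=\eta j-b,\qquad \bar h_j=1-h_j,\qquad \Xi=\sum_y\varrho_y(1-\varrho_y),$$
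$$H_j=\sum_{i=1}^jh_i,\qquad S_j=\prod_{i=1}^j\bar h_i,\qquad P_j=S_{j-1}h_j=S_je^{z_j}.$$
Let $M$ have law $(P_j)_{j\ge1}$. It is stochastically dominated by a geometric variable with parameter $h_1$, which justifies the termwise operations below.

Give each answer an independent *threshold* distributed as $M$. The submitted answer is the first whose number of derivations reaches its threshold.

Now let attempts arrive as a Poisson process of rate one. Different answers then arrive as independent Poisson processes. An answer $y$ reaches its threshold at time $\Gamma_y/\pi(y)$, where the $\Gamma_y$ are i.i.d. with survival function
$$\bar F(r)=\sum_{j\ge0}S_j\,e^{-r}\frac{r^j}{j!}.$$
This is the shock model of Esary et al. (1973). Put $\psi_j(r)=e^{-r}r^j/(j-1)!$ and $\psi(r)=-r\bar F'(r)=\sum_jP_j\psi_j(r)$. Then
$$R=\int_0^\infty\psi(pr)\prod_y\bar F(\pi(y)r)\,\frac{dr}r.\tag{3}$$

With $\Pi_y(r)=\prod_{y'\ne y,y^*}\bar F(\pi(y')r)$, define the *tie weights*
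$$T_y(m,l)=P_mP_l\int_0^\infty\psi_m(pr)\,\psi_l(\pi(y)r)\,\Pi_y(r)\,\frac{dr}r,\qquad T=\sum_yT_y.$$
Since $T_y(l,m)=\varrho_y^{m-l}T_y(m,l)$, we have
$$T^-(m,l):=T(m,l)-T(l,m)>0\qquad\text{for }m>l.$$
Finally, define two sequences that do not depend on the solver:
$$\nu_j=\frac1j\sum_{i=1}^j\bar h_i\,x^{j-i},\qquad\mu_j=\frac1j\sum_{i=1}^ji\,\bar h_i\,x^{j-i}.$$
They satisfy $0\le\nu_j\le1$ and $0\le\mu_j\le\min\{j,1/(1-x)\}$.

**Lemma 1.** *The reward depends on the solver only through the ratios $\varrho_y$, and*
$$\partial_bR=\sum_{m>l}T^-(m,l)(\nu_l-\nu_m),\qquad\partial_\eta R=\sum_{m>l}T^-(m,l)(\mu_m-\mu_l),\tag{4}$$
$$\frac{\partial R}{\partial\log\varrho_y}=-\sum_{m,l}T_y(m,l),\qquad\sum_lT_y(m,l)\le\varrho_y\,mP_m,\tag{5}$$
$$T^-(2,1)\ge2p^3P_1P_2\,\Xi,\qquad\sum_{l<m}T^-(m,l)\le m^2P_m\,\Xi.\tag{6}$$

*Proof.* We have $\partial_b\log\bar h_i=h_i$, $\partial_\eta\log\bar h_i=-ih_i$ and $h_ie^{-z_j}=\bar h_ix^{j-i}$. Therefore
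$$\partial_b\bar F=\sum_jP_j\nu_j\psi_j,\qquad\partial_\eta\bar F=-\sum_jP_j\mu_j\psi_j.$$
Differentiate (3), and integrate the term containing $\partial\psi$ by parts. The boundary terms vanish because $\partial\bar F$ vanishes at $0$ and at $\infty$. This gives
$$\partial R=\sum_y\int_0^\infty\big[\psi(pr)\,\partial\bar F(\pi(y)r)-\partial\bar F(pr)\,\psi(\pi(y)r)\big]\,\Pi_y(r)\,\frac{dr}r.\tag{7}$$
Expanding, and pairing $(m,l)$ with $(l,m)$, yields (4).

Rescaling $r$ in (3) shows that only the ratios matter. Differentiating with respect to $\log\varrho_y$ gives the identity in (5). The inequality in (5) follows from $\psi(r)\le r$, $\Pi_y\le1$ and $\int_0^\infty\psi_m=m$. Combined with $1-\varrho^{m-l}\le m(1-\varrho)$, it gives the second part of (6).

Lastly, $\bar F(r)\ge e^{-r}$ implies $T_y(2,1)\ge P_1P_2\,p^2\pi(y)\int_0^\infty r^2e^{-r}dr$. This gives the first part of (6). ∎

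### B.2 The Direction of the Gradient

**Lemma 2.** *We have $\nu_j-\nu_{j+1}\ge\bar h_j(1-x)/(j(j+1))$, and*
$$0\le\partial_bR\le1-R\le q,\qquad(e^\eta-1)\,\partial_\eta R\le\partial_bR.$$

*Proof.* Write $\nu_j$ as the product of $\nu_j^0=\frac1j\sum_{l=0}^{j-1}x^l$ and the average of $\bar h_1,\dots,\bar h_j$ with weights $x^{-i}$. Because $\bar h_i$ is nonincreasing, this average is nonincreasing in $j$ and is at least $\bar h_j$. Moreover,
$$\nu^0_j-\nu^0_{j+1}=\frac{\sum_{l=0}^{j-1}(x^l-x^j)}{j(j+1)}\ge\frac{1-x}{j(j+1)}.$$
This proves the first claim, and (4) then gives $\partial_bR\ge0$. Since $R\to p$ as $b\to-\infty$, it follows that $1-R\le q$.

In the $b$-derivative of the log-probability of a rollout, each restart contributes a positive term, and the submission contributes at least $-1$. Summing over the failing rollouts gives $\partial_bR\le1-R$.

For the last claim, observe that
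$$(1-x)\mu_j+x\nu_j=\frac{1}{jx^{-j}}\sum_{i=1}^j\big(ix^{-i}-(i-1)x^{-(i-1)}\big)\,\bar h_i.$$
This is an average of $\bar h_1,\dots,\bar h_j$ with positive weights that do not depend on $j$, so it is nonincreasing. By (4), $x\,\partial_bR-(1-x)\,\partial_\eta R\ge0$. ∎

The next lemma shows that a small $\eta$ is pushed upward.

**Lemma 3.** *There are $c_*,c_1>0$ such that, whenever $b\ge b_0$ and $0\le\eta\le c_*\hat b^{-4}$,*
$$\partial_\eta R\ge c_1\hat b^{-2}\,\partial_bR+c\,e^{-3\hat b}\,\Xi.$$

*Proof.* By continuity we may assume $\eta>0$. Let $J$ be the first index with $H_J\ge\eta^{-1/2}$. For small $c_*$ we have $J\ge2$. Also $S_J\le\exp(-\eta^{-1/2})$.

Fix $j<J$, and write $b_+=\max\{b,0\}$. Every $i\ge b_+/\eta$ has $h_i\ge1/2$, so $j\le b_+/\eta+2\eta^{-1/2}$. Hence $\eta(j+1)\le b_++1$, and so $\bar h_{j+1}\ge\sigma(-1-|b_0|)$.

From $\mu_j=\sum_{l=0}^{j-1}(1-l/j)\,x^l\,\bar h_{j-l}$ we obtain
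$$\mu_{j+1}-\mu_j=\sum_{l=0}^j\frac{l\,x^l\,\bar h_{j+1-l}}{j(j+1)}-\sum_{l=0}^{j-1}\Big(1-\frac lj\Big)x^l\,(h_{j+1-l}-h_{j-l}).$$
In the first sum, keep the terms with $l\le\min\{j,\lfloor1/\eta\rfloor\}$. This cutoff is at least $j/(4\hat b)$, and these terms have $x^l\ge1/e$. So the first sum is at least $c\hat b^{-2}$. Since $h_{i+1}\le e^\eta h_i$, the second sum is at most $(e^\eta-1)H_j\le2\sqrt\eta$.

For small $c_*$ we conclude that $\mu_{j+1}-\mu_j\ge2\Delta$ for all $j<J$, where $\Delta=c_1\hat b^{-2}\le1$.

Put $\tilde\mu_j=\mu_j+\Delta\nu_j$. Then $\tilde\mu_m-\tilde\mu_l\ge\Delta$ for $l<m\le J$, and $\tilde\mu_m-\tilde\mu_l\ge-m$ for all $l<m$. By (4) and (6),
$$\partial_\eta R-\Delta\,\partial_bR\ge\Xi\,\big(2\Delta p^3P_1P_2-\mathbb E[M^3;M>J]\big).$$
Here $p\ge1/|\mathcal Y|$, $h_2\ge h_1\ge e^{-\hat b}/2$ and $\bar h_1\ge c$. The first term in the parentheses is therefore at least $ce^{-3\hat b}$. By Cauchy–Schwarz, the second is at most
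$$(\mathbb EM^6)^{1/2}S_J^{1/2}\le C\exp\!\big(3\hat b-\hat b^2/(2\sqrt{c_*})\big).$$
For small $c_*$, this is at most half of the first term. ∎

### B.3 Bounds Along the Trajectory

**Lemma 4.** *Let $(\eta,b)$ follow (2), and suppose all $\varrho_y<1$ on every prompt at all times. Then:*

1. *$\eta\ge0$, $b$ is nondecreasing, and $e^\eta\le C\hat b$.*
2. *$\eta\ge c\hat b^{-4}$ whenever $b\ge b_0+1$.*
3. *For every $B$ there is a constant $C(B)$ such that $\kappa\int_{\{t:\,b(t)\le B\}}\sum_sw_s\Xi_s\,dt\le C(B)$.*

*Proof.* (1) At $\eta=0$ the sequence $\mu_j=\bar h_1(j+1)/2$ is increasing, so $\dot\eta>0$. Hence $\eta$ stays nonnegative. By Lemma 2, both $b$ and $b-(e^\eta-\eta)$ are nondecreasing. Now use $e^\eta\le2(e^\eta-\eta)$.

(2) Let $\varphi(b)=\min\{c_*,c_1\}\cdot\min\{1,b-b_0\}\cdot\hat b^{-4}$. This function is Lipschitz, with $\varphi'\le c_1\hat b^{-2}$. By Lemma 3, $\eta-\varphi(b)$ is nondecreasing on any interval on which it is negative. It is nonnegative initially, so it is never negative.

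(3) Consider the times with $b\le B$, and put $\eta_*=c_*\max\{B,2\}^{-4}$. While $\eta\le\eta_*$, Lemma 3 gives $\dot\eta\ge c(B)\,\kappa\sum_sw_s\Xi_s>0$. These times therefore form an initial interval, which contributes at most $\eta_*/c(B)$.

Afterward, $\eta$ lies in a compact subinterval of $(0,\infty)$. Keeping only the term $(2,1)$ in (4), and using (6) and Lemma 2, gives $\dot b\ge c(B)\,\kappa\sum_sw_s\Xi_s$. Integrating completes the proof. ∎

Let $j_0$ be the first index $j\ge1$ with $z_j\ge2$. When $b\ge b_0+1$, Lemma 4 gives
$$j_0\le C\hat b^5,\qquad\bar h_{j_0}\ge c/\hat b,\qquad\Pr(M>j_0+i)\le e^{-2i}.\tag{8}$$
When $b\le b_0+1$, we have $\mathbb EM\le1/h_1\le C$. Thus, at all times,
$$\mathbb EM\le C\hat b^5.\tag{9}$$

**Lemma 5.** *In the setting of Lemma 4, suppose $b\ge\max\{2,b_0+1\}$. For $0<\delta<1$,*
$$\Pr\big(|M-b/\eta|>\delta b/\eta\big)\le Cb^5e^{-c\delta b/\log b}.$$
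*Moreover, with $u=\min_y(1-\varrho_y)/(1+\varrho_y)$,*
$$1-R\le Cb^5e^{-cu^2b/\log b}.$$

*Proof.* Since $h_j\le e^{z_j}$, the lower tail is at most $(b/\eta)e^{-\delta b}$. Since $h_j\ge1/2$ for $j\ge b/\eta$, the upper tail is at most $2^{1-\delta b/\eta}$. The bounds on $\eta$ in Lemma 4 give the first claim.

For the second, take $\delta=u/2$, and condition on thresholds that all lie within $(1\pm\delta)b/\eta$. Let $m$ and $l$ be the thresholds of $y^*$ and of a wrong answer $y$. For $y$ to win, it must occur at least $l$ times among the first $m+l-1$ attempts that end in $y$ or $y^*$. The required fraction is at least $(1-\delta)/2$, while the mean is at most $(1-u)/2$. Hoeffding's inequality bounds the probability by $\exp(-u^2b/(16\eta))$. A union bound over the answers finishes the proof. ∎

### B.4 Completing the Proof

If $I<\infty$, then $\partial_bR_s\le q_s$ shows that $b$ is bounded. The expected number of attempts is at most $1/h_1\le1+e^b$. This proves part 1.

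Suppose $I=\infty$. We have $\Xi_s\ge\delta_0q_s$, so Lemma 4(3) forces $b\to\infty$. Lemma 4(1) then gives $b/\eta\to\infty$. Lemma 5, applied with $\delta=b^{-1/2}$ to each threshold, proves part 2.

For part 3, suppose that $I<\infty$. Then $\mathbb EM$ is bounded, so (5) gives
$$\|\dot\phi\|\le C(1+\|\phi\|)\sum_sw_sq_s.$$
By Grönwall's inequality, $\phi$ stays in a compact set. On that set every $q_s$ is bounded away from zero. Hence $I=\infty$, a contradiction. ∎

## C Proof of Theorem 2

This appendix and the next use the lemmas of Appendix E, together with the notation
$$N=2n(2n-1),\quad a=\alpha-\alpha(0),\quad u_k=1-2q_k,\quad\lambda_k=\log\frac{1-q_k}{q_k},\quad D_k=\frac{\partial R_k}{\partial\lambda_k}.$$
We call $u_k$ the *advantage* of one attempt. By Lemma 6,
$$\dot a=\frac1N\sum_kQ(k)\,D_k\,\partial_\alpha\lambda_k.\tag{10}$$
In this appendix, constants may depend on $n$, $Q$ and the initialization.

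**Step 1: $a$ and $b$ diverge.** Suppose $a$ were bounded. By Lemma 9, $b$ would be bounded, and $u_k$ and $q_k$ would be bounded away from zero. Since $D_k\ge q_kh_1/2$ by Lemma 7, equation (10) and Lemma 8 would give $\dot a\ge c$. So $a\to\infty$.

Suppose $b$ were bounded. Then $D_k\le Cq_k$, so $\dot a\le C\sum_kQ(k)q_k$, and therefore $I=\infty$. The advantages are bounded below by Lemma 9, so Theorem 1 applies and gives a contradiction. So $b\to\infty$.

Lemma 9 also gives $q_k\le Ce^{-a/2}$ and $b=O(a)$. Hence $q_k$ decays faster than every power of $b$.

**Step 2: the tie weights concentrate on $l=1$.** Fix $k$ and put $\epsilon=qe^\eta\le Cqb$. We use (13), the bound $P_l\le h_1e^{\eta(l-1)}$, and the identity $\sum_{l\ge1}\binom{m+l-1}{l-1}\epsilon^{l-1}=(1-\epsilon)^{-m-1}$. They give
$$\sum_{m,l}\Big|\frac{T(m,l)}{qh_1}-mP_m\mathbf 1\{l=1\}\Big|\le\mathbb E\Big[M\big((1-\epsilon)^{-M-1}-p^M\big)\Big]\le C\epsilon j_0^2,$$
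where the last step uses (8) and $\epsilon j_0\to0$.

The right side decays faster than every power of $b$. Also $\nu_j\le1$, $\mu_j\le Cb^4$, and $\nu_1=\mu_1=\bar h_1\to1$. Thus (4) and (5) yield $D_k\sim q_kh_1\mathbb EM$ and
$$\frac{\partial_bR_k}{D_k}=1-\frac{\mathbb E[M\nu_M]}{\mathbb EM}+o(1),\qquad\frac{\partial_\eta R_k}{D_k}=\frac{\mathbb E[M\mu_M]}{\mathbb EM}-1+o(1).\tag{11}$$

**Step 3: the halting rule.** Change time by $d\tau=\bar D\,dt$, where $\bar D=\sum_kQ(k)D_k$. Since $da/d\tau\le C$, we have $\tau\to\infty$.

Lemma 5 with $\delta=b^{-1/2}$, together with (8), gives
$$\mathbb EM\sim b/\eta,\qquad \mathbb E[M\mu_M]/\mathbb EM=(1+o(1))\,\mathbb E\mu_M+o(1).$$
Since $M\nu_M\le1/(1-x)\le(1+\eta)/\eta$ and $\eta=o(b)$, it follows from (11) that
$$2n\,\frac{db}{d\tau}\to1,\qquad2n\,\frac{d\eta}{d\tau}=(1+o(1))\,\mathbb E\mu_M-1+o(1).$$

For an upper bound on $\eta$, use $\mu_j\le\bar h_j+x/(1-x)$. As $\sigma'$ is unimodal,
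$$\mathbb E\bar h_M\le\sum_j\sigma'(z_j)\le\frac14+\frac1\eta.$$
So $\mathbb E\mu_M<0.91$ whenever $\eta\ge2$.

For a lower bound, use
$$\mu_j\ge\sum_{l=0}^{j-1}(1-l/j)\,x^l-H_j,\qquad \mathbb EH_M=\sum_ih_iS_{i-1}=1.$$
Fix $0<\eta_1<\log2$. Since $M\to\infty$ in probability, at times when $\eta\le\eta_1$ we have $\mathbb E\mu_M\ge1/(e^{\eta_1}-1)-o(1)$, and $1/(e^{\eta_1}-1)>1$.

Thus, eventually, $d\eta/d\tau\le-c$ whenever $\eta\ge2$, and $d\eta/d\tau\ge c$ whenever $\eta\le\eta_1$. This proves the claims about $\eta$.

**Step 4: the solver.** We use the notation of Lemma 8. By Lemma 9, $\rho_i\to0$ and $g_jY/X\to0$. Hence $\xi_i\to0$ and $\chi_i\to0$. By (15) and (16),
$$\rho_i\sim1/f_i,\qquad\partial\log\rho_i=-\partial\log f_i+o(1)\quad\text{for }\partial\in\{\partial_\alpha,\partial_\gamma\}.$$
Direct computation gives
$$\sum_{i=n-k}^{n-1}\frac1{f_i}=\frac{2X}{X-1}\,\tilde q_k,\qquad\tilde q_k:=e^{-\alpha}\big((n-2)e^\gamma+2\big)\big(k-1+e^\gamma\big).$$
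Since $X\to\infty$, we get $q_k\sim\tilde q_k$. By (17), $\partial\lambda_k=-\partial\log\tilde q_k+o(1)$.

By Step 2, $D_k$ is asymptotically proportional to $\tilde q_k$. Writing $\bar k=\sum_kkQ(k)>1$, we obtain $N\,da/d\tau\to1$ and
$$(2n-2)N\,\frac{d\gamma}{d\tau}=-\frac{(n-2)e^\gamma}{(n-2)e^\gamma+2}-\frac{e^\gamma}{\bar k-1+e^\gamma}+o(1).$$
The last equation forces $\gamma\to-\infty$, and then $d\gamma/d\tau\to0$. Hence $\gamma=o(a)$ and $q_k=e^{-a+o(a)}$.

**Step 5: returning to training time.** The preceding steps give
$$\log(1/\bar D)\sim a+b\sim\frac\tau N+\frac\tau{2n}=\frac\tau{2n-1}.$$
Integrating $dt=d\tau/\bar D$ gives $\tau\sim(2n-1)\log t$. Therefore $a\sim\frac1{2n}\log t$ and $b\sim(1-\frac1{2n})\log t$. The rate for $q_k$ follows. So does the rate for $L_k$, because $q_kh_1\le L_k\le2D_k$.

Finally, $\beta$ is nonincreasing and $\gamma=o(a)$. A step from $v_i$ therefore fails to be forward with probability at most
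$$\frac{W+g_{i-1}Y}{g_{i+1}X}\le t^{-1/(2n)+o(1)}.$$
With probability tending to one, the threshold of the correct answer is $(1+o(1))b/\eta=O(\log t)$. A union bound over the steps of that many traversals completes the proof. ∎

## D Proofs of Theorems 3 and 4 and Proposition 1

As long as $a\le2\log n$, Lemma 9 gives $b\le Cn\log n$. By (9), Lemma 7 and Lemma 9, for large $n$ we then have
$$D_k\le n^6,\qquad R_k\le\tfrac12+3n^6u_k,\qquad c_2\,ke^{-a}\le\log(1/u_k)\le C_2\,ke^{-a},\tag{12}$$
with constants $0<c_2\le1\le C_2$. Also, $L_k$ is increasing in $k$ and is at most $1/2$.

### D.1 Proof of Theorem 3

Let $\mathcal L=\sum_kQ(k)L_k$ and $G=G(Q)$. We claim that at every time, some $k$ in the support satisfies
$$L_ku_k\ge n^{-CG}\mathcal L.$$

If $a\ge\log n$, Lemma 9 gives $\rho_i\le C/n$. Then all $u_k\ge c$, and we take $k=k_d$.

If $a<\log n$, let $i$ be the first index with $L_{k_i}>1/4$, or let $i=d$ if there is none. In both cases $L_{k_i}\ge\mathcal L/2$. We show that $\ell_{i-1}e^{-a}\le C\log n$. This is clear if $\ell_{i-1}=\log n$. Otherwise $\ell_{i-1}=k_{i-1}$ and $R_{k_{i-1}}\ge3/4$. By (12), $u_{k_{i-1}}\ge n^{-7}$, and the bound follows.

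Consequently $\log(1/u_{k_i})\le C_2G\,\ell_{i-1}e^{-a}\le CG\log n$, which proves the claim.

By Lemmas 7 and 8, $D_k\ge L_k/2$ and $\partial_\alpha\lambda_k\ge cu_k$. Hence $-\partial_\alpha\mathcal L\ge Q_{\min}n^{-CG}\mathcal L$. Gradient flow gives
$$\dot{\mathcal L}\le-(\partial_\alpha\mathcal L)^2/N\le-Q_{\min}^2\,n^{-CG}\,\mathcal L^2.$$
So $\mathcal L(t)\le n^{CG}/(Q_{\min}^2t)$. For $k\le k_d$, conclude with $L_k\le L_{k_d}\le\mathcal L/Q_{\min}$. ∎

### D.2 Proof of Theorem 4

We may assume $GK\le n-1$. Put $\delta=1/60$, and define $a_1$ by $C_2Ke^{-a_1}=\delta\log n$. Then $a_1>0$ and $a_1+1\le2\log n$. With $c_3=c_2\delta/(eC_2)$, the bounds (12) give:

- If $a_1\le a\le a_1+1$ and $k\le K$, then $u_k\ge n^{-\delta}$.
- If $a\le a_1+1$ and $k\ge GK$, then $u_k\le n^{-c_3G}$.

Set $G_0=24/c_3$. By (12), $R_k\le\frac12+\frac1n$ for all $k\ge GK$ as long as $a\le a_1+1$. It therefore suffices to bound from below the time $t^*$ that $a$ needs to cross $[a_1,a_1+1]$.

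During this crossing, split the sum (10) into hard and easy examples. Since $\partial_\alpha\lambda_k\le C\sqrt{u_k}$, the terms with $k\ge GK$ contribute at most $n^{-c_3G/4}$ to $\dot a$. The remaining terms contribute at most
$$E(t)=Cn^{-2}\sum_{k\le K}Q(k)D_k.$$
We bound $E$ over three ranges of the nondecreasing parameter $b$. Recall that $\kappa=1/(2n)$.

*Range $b\le b_0+1$.* Here $\mathbb EM\le C$, so $D_k\le Cq_k\le Cn^\delta\,\Xi_k$ for $k\le K$. Lemma 4(3) gives $\int E\,dt\le Cn^{\delta-1}$.

*Range $b_0+1\le b\le n^{3\delta}$.* Every example contributes a nonnegative amount to $\dot b$. By Lemma 7(3),
$$\dot b\ge c\,n^{-1-49\delta}\sum_{k\le K}Q(k)D_k\ge c\,n^{1-49\delta}E.$$
Hence $\int E\,dt\le Cn^{52\delta-1}$.

*Range $b\ge n^{3\delta}$.* Lemmas 7(3) and 5 give, for $k\le K$,
$$D_k\le Cb^{10}\exp\!\big(-cn^{-2\delta}b/\log b\big).$$
Since $b\le Cn\log n$, it follows that $E\le\exp(-n^{\delta/2})$.

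The first two ranges contribute $o(1)$ in total, so
$$1\le o(1)+t^*\Big(n^{-c_3G/4}+\exp(-n^{\delta/2})\Big).$$
This proves the first claim. If $Q$ has no mass above $K$, the term $n^{-c_3G/4}$ is absent, which proves the second. ∎

### D.3 Proof of Proposition 1

Let $k$ be the constant difficulty. While $a\le n$, Lemma 9 gives $u_k\ge c$ and $q_k\ge ce^{-a}$. Since $h_1$ is frozen, $D_k\ge q_kh_1/2\ge ce^{-a}$. By (10), $\frac d{dt}e^a\ge c/n^2$.

After time $O(n^3/\varepsilon)$, every $f_i$ is therefore at least $Cn/\varepsilon$. It stays so, because $f_i$ is increasing. From then on, every difficulty $k'$ has $L_{k'}\le q_{k'}\le\sum_i\rho_i\le\varepsilon$. ∎

## E Supporting Lemmas

### E.1 Reduction to Five Parameters

**Lemma 6.** *Under Assumptions 1 and 2, the flow exists for all time and remains symmetric. With $\mathcal R=\sum_kQ(k)R_k$ and $N=2n(2n-1)$,*
$$\dot\alpha=\frac{\partial_\alpha\mathcal R}N,\qquad\dot\beta=\frac{\partial_\beta\mathcal R}N,\qquad\dot\gamma=\frac{\partial_\gamma\mathcal R}{(2n-2)N},\qquad\dot\eta=\frac{\partial_\eta\mathcal R}{2n},\qquad\dot b=\frac{\partial_b\mathcal R}{2n}.$$

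*Proof.* We first check that the reward is smooth in $A$, with non-terminating rollouts earning zero. On a given prompt it depends only on the success probability of one attempt, which is smooth, and on the halting parameters of the two terminals.

Expand the reward as a series over the threshold $m$ of the correct answer. Locally uniformly in $(\eta,b)\in\mathbb R^2$, we have $P_m\le Ce^{-c\sqrt m}$. Indeed, if $\eta\ge-m^{-1/2}$, then the first $\lfloor\sqrt m\rfloor-1$ factors of $S_{m-1}$ are bounded away from one. Otherwise $h_m\le Ce^{-\sqrt m}$. Each differentiation multiplies the bound on the $m$-th term by a polynomial in $m$. So the series is smooth.

Since the reward lies in $[0,1]$, we have $\|A(t)-A(0)\|^2\le t\int_0^t\|\dot A\|^2\le t$. This rules out blow-up. The objective is invariant under relabeling, so uniqueness of solutions preserves the symmetry.

The entries that affect the policy form five orbits, of sizes $N$, $N$, $(2n-2)N$, $2n$ and $2n$. The derivative with respect to the common value of an orbit is the sum of the equal derivatives with respect to its entries. ∎

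### E.2 Estimates for Two Answers

Suppose $|\mathcal Y|=2$, $p>q$ and $\eta\ge0$. Put $u=p-q$, $\lambda=\log(p/q)$, $L=1-R$ and $D=\partial_\lambda R$. By Lemma 1, $D=\sum_{m,l}T(m,l)$, where
$$T(m,l)=P_mP_l\,\frac{(m+l-1)!}{(m-1)!\,(l-1)!}\,p^mq^l.\tag{13}$$

**Lemma 7.**

1. *$qh_1\le L\le2D$, $\ D\le(q/p)\,\mathbb EM$, and $R\le\frac12+3u\,\mathbb EM$.*
2. *$\partial_bR\le2uD$.*
3. *On a trajectory as in Lemma 4, whenever $b\ge b_0+1$, we have $D\le C\hat b^5L$ and $\partial_bR\ge c\,u\,\hat b^{-16}D$.*

*Proof.* We use twice the following standard fact. If $d_j>0$ and $e_j/d_j$ is nondecreasing, then $\sum e_jr^j/\sum d_jr^j$ is nondecreasing in $r>0$. Indeed, its derivative in $\log r$ is the covariance of $j$ and $e_j/d_j$ under weights proportional to $d_jr^j$.

(1) A wrong first attempt is submitted with probability $h_1$, so $L\ge qh_1$. The upper bound on $D$ is (5). Integrating it from $\lambda=0$ gives $R\le\frac12+\lambda\,\mathbb EM$. Now $\lambda\le3u$ for $u\le1/2$, and the claimed bound on $R$ is trivial for $u>1/2$.

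It remains to show $L\le2D$. The hazard rate of $\bar F$ is
$$\frac{\sum_jS_jh_{j+1}r^j/j!}{\sum_jS_jr^j/j!},$$
which is nondecreasing. With $\Lambda=-\log\bar F$, this implies $\psi\ge\Lambda\bar F$.

Let $\Gamma$ and $\Gamma'$ be the clocks of the correct and the wrong answer. Failure is the event $\mathcal F=\{\Gamma>e^\lambda\Gamma'\}$. The variables $Z=\Lambda(\Gamma)$ and $Z'=\Lambda(\Gamma')$ are independent standard exponentials, so for every $r$,
$$\Lambda(r)\bar F(r)=\mathbb E[Z-1;\ \Gamma>r]=\mathbb E[1-Z';\ \Gamma'<r].$$
Since $D=\mathbb E\psi(e^\lambda\Gamma')=\mathbb E\psi(e^{-\lambda}\Gamma)$, adding the two resulting bounds gives $2D\ge\mathbb E[Z-Z';\mathcal F]$. Given $\Gamma'$ and $\mathcal F$, the mean of $Z$ is $\Lambda(e^\lambda\Gamma')+1\ge Z'+1$. Hence $2D\ge L$.

(2) Let $v=\partial_b\bar F/\psi$. It is an average of the $\nu_j$, so $0\le v\le1$. Moreover,
$$r\,v(r)=\frac{\sum_jS_jH_jr^j/j!}{\sum_jS_jh_{j+1}r^j/j!}.$$
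The ratio $H_j/h_{j+1}=\sum_{l=1}^jh_{j+1-l}/h_{j+1}$ is nondecreasing, because $\sigma$ is log-concave. So $r\,v(r)$ is nondecreasing, and therefore $v(qr)-v(pr)\le1-q/p\le2u$. By (7),
$$\partial_bR=\int_0^\infty\psi(pr)\,\psi(qr)\,\big(v(qr)-v(pr)\big)\,\frac{dr}r\le2uD.$$

(3) We have $\bar h_m\le P_{m+1}/P_m\le e^{-z_m}$. For $l\le m$, equation (13) then gives
$$\frac{T(m+1,l)}{T(m,l)}\le2e^{-z_m},\qquad\frac{T(m+1,m+1)}{T(m,m)}\le\frac32e^{-2z_m},\qquad\frac{T(m+1,m)}{T(m,m)}\ge\bar h_m.$$
By the first two bounds, the row sums $\sum_{l\le m}T(m,l)$ at least halve at each step from $m=j_0$ onward. The pairs with $l\le m$ carry at least half of $D$. Hence
$$\sum_{l\le m\le j_0}T(m,l)\ge D/4.\tag{14}$$

Now $T(m,l)/l$ is the probability that the thresholds are $m$ and $l$ and that exactly $l$ wrong attempts precede the $m$-th correct one. These events are disjoint, and each is a failure. So $L\ge D/(4j_0)$.

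By (14) and the third ratio bound, the pairs with $l\le j_0$ and $m>l$ have total weight at least $\bar h_{j_0}D/8$. For each such pair, $T^-(m,l)\ge(1-q/p)\,T(m,l)\ge u\,T(m,l)$. By Lemma 2, each also has $\nu_l-\nu_m\ge\bar h_{j_0}(1-x)/(2j_0^2)$. Thus
$$\partial_bR\ge\frac{u\,\bar h_{j_0}^2\,(1-x)}{16\,j_0^2}\,D.$$
Both claims now follow from (8) and $1-x\ge c\hat b^{-4}$. ∎

### E.3 The Accuracy of One Attempt

Write the chains as $(v_1,\dots,v_n)$ and $(v'_1,\dots,v'_n)$, with $n\ge5$. Put $X=e^{\alpha-\gamma}$ and $Y=e^{\beta-\gamma}$. Let $g_0=0$, $g_1=g_n=e^{-\gamma}$, and $g_i=1$ otherwise. Put $W=2\sum_ig_i$, so that $W\ge4g_j$ for every $j$.

The logit of a vertex is the sum of the attention values of the edges that contain it. From $v_i$, the unnormalized transition weights are therefore:

- $g_{i+1}X$ for $v_{i+1}$, and $g_{i-1}Y$ for $v_{i-1}$;
- zero for $v_i$ itself;
- $g_j$ for every other vertex at position $j$ of either chain.

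For $1\le i\le n-1$, define
$$f_i=\frac{g_{i+1}(X-1)}W,\qquad r_i=\frac{g_{i-1}(Y-1)}W.$$
Let $\theta=1-\zeta$. Let $\Omega$ be the set of parameters for which $X\ge2$, all $f_i\ge\zeta/4$, and $g_jY\le\theta X$ for all $j$.

**Lemma 8.** *In $\Omega$, with constants depending only on $\zeta$, there are $\rho_i\asymp1/f_i$ such that*
$$u_k=\prod_{i=n-k}^{n-1}\frac1{1+\rho_i}.$$
*Moreover,*
$$c\,u_k\le\partial_\alpha\lambda_k\le C\sqrt{u_k},\qquad\partial_\beta\lambda_k\le0,\qquad|\partial_\gamma\lambda_k|\le C\,\partial_\alpha\lambda_k.$$

*Proof.* Let $U(v)$ be the probability that an attempt from $v$ ends at $v_n$, minus the probability that it ends at $v'_n$. Put $U_i=U(v_i)=-U(v'_i)$. By this antisymmetry, the sum of $U$ over all vertices with weights $g_j$ vanishes. The harmonic equations thus reduce to
$$U_i=f_i(U_{i+1}-U_i)-r_i(U_i-U_{i-1}),\qquad U_n=1.$$
They have a unique solution, since the walk is absorbing. Starting from $\xi_1=0$, define recursively
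$$\rho_i=\frac{1+\xi_i}{f_i},\qquad\omega_i=\frac{\rho_i}{1+\rho_i},\qquad\xi_{i+1}=r_{i+1}\,\omega_i.\tag{15}$$

If $Y\ge1$, then $r_i/f_{i-1}\le g_{i-1}Y/X\le\theta$. So
$$0\le\xi_i\le\frac{g_{i-1}Y}X\,(1+\xi_{i-1}),$$
and by induction $\xi_i\le\theta/(1-\theta)$. If $Y<1$, then $-\omega_{i-1}/4\le\xi_i\le0$ by induction. In both cases $\rho_i\asymp1/f_i$. Substitution shows that $U_i=\prod_{j=i}^{n-1}(1+\rho_j)^{-1}$ solves the equations, and $u_k=U_{n-k}$.

Differentiating (15) with respect to any parameter gives
$$\partial\log\rho_i=-\partial\log f_i+\frac{\omega_{i-1}\,\partial r_i}{1+\xi_i}+\chi_i\,\partial\log\rho_{i-1},\qquad\chi_i=\frac{\xi_i(1-\omega_{i-1})}{1+\xi_i},\tag{16}$$
where the last two terms are absent for $i=1$. We have $\chi_i\in[0,\theta]$ if $Y\ge1$, and $\chi_i\in[-1/3,0]$ if $Y<1$. We treat the three parameters in turn.

*The parameter $\alpha$.* Here $\partial_\alpha r_i=0$, and $\partial_\alpha\log f_i=X/(X-1)\in[1,2]$ is the same for every $i$. Induction gives $2/3\le-\partial_\alpha\log\rho_i\le2/\zeta$.

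*The parameter $\beta$.* Put $d_i=\partial_\beta\log\rho_i$. If $Y\ge1$, then $d_i\ge0$ directly from (16). If $Y<1$, then
$$d_i=\frac{g_{i-1}\,\omega_{i-1}}{W(1+\xi_i)}\Big[Y-(1-Y)(1-\omega_{i-1})\,d_{i-1}\Big].$$
The prefactor lies in $[0,1/3]$, so induction gives $0\le d_i\le Y$.

*The parameter $\gamma$.* From $|\partial_\gamma\log(g_j/W)|\le1$ for $j\ge1$, we get $|\partial_\gamma\log f_i|\le3$ and $|\partial_\gamma r_i|\le2|r_i|+1/4$. Hence $|\partial_\gamma\log\rho_i|\le C$.

Finally,
$$\partial\lambda_k=-\frac{2u_k}{1-u_k^2}\sum_{i=n-k}^{n-1}\omega_i\,\partial\log\rho_i.\tag{17}$$
Since $\rho_i\le C$, we have $\sum_i\omega_i\asymp\log(1/u_k)$. The lemma now follows from
$$\frac u2\le\frac{u\log(1/u)}{1-u^2}\le\sqrt u\qquad(0<u<1).\qquad∎$$

**Lemma 9.** *Under Assumptions 1–3 with $n\ge n_0(\zeta)$, the flow stays in $\Omega$. The quantities $\alpha$ and $f_i$ increase, and $\beta$ does not increase. With constants depending only on $\zeta$ and $\upsilon$,*
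$$\rho_i\le Ce^{-a/2},\qquad g_jY/X\le e^{-a/2},\qquad|a+\log\rho_i|\le C(1+a/n),\qquad b\le b_0+Cna.$$
*In particular, $\log(1/u_k)\asymp ke^{-a}$ while $a\le n$. The same statements hold if $\eta$ and $b$ are frozen.*

*Proof.* The total weight of the switch steps is $W/2$. Assumption 3 therefore gives, at initialization,
$$\zeta W/2<g_{i+1}X<W/(2\upsilon)\qquad(1\le i\le n-1).$$
For large $n$ this implies $X>2$ and $\zeta/4<f_i<1/(2\upsilon)$. The inequality $p_{\rm bwd}<\theta\,p_{\rm fwd}$, applied at $v_2$ and $v_3$, gives $g_jY<\theta X$ for all $j$. So the flow starts in the interior of $\Omega$.

While the flow is in $\Omega$, all $u_k>0$. Hence Lemma 4 applies, so $\eta\ge0$ and $D_k>0$. Lemmas 6 and 8 give
$$\dot\alpha>0,\qquad\dot\beta\le0,\qquad|\dot\gamma|\le C(\zeta)\,\dot\alpha/n.$$
For $n\ge n_0(\zeta)$, each of $\log X$, $\log f_i$ and $\log(X/(g_jY))$ therefore grows at rate at least $\dot\alpha/2$. So the flow never leaves $\Omega$, and the first two bounds hold.

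Next, $f_i\asymp g_{i+1}X/W$. The logarithm of the latter differs from its initial value by $a+O(|\gamma-\gamma(0)|)=a+O(a/n)$. This gives the third bound, and with it the estimate for $u_k$.

Lastly, Lemmas 7(2) and 8 give
$$\dot b\le\frac1n\sum_kQ(k)\,u_kD_k,\qquad\dot a\ge\frac cN\sum_kQ(k)\,u_kD_k.$$
Thus $\dot b\le Cn\,\dot a$, and integrating gives the last bound. ∎
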